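# The Price of Worst-Case Domain Invariance: Adversarial Alignment Forces Dimensional Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust domain adaptation methods such as DART seek features under which the source cannot be told apart from any perturbation of the target. We ask how many dimensions such features can keep. For a uniform target on $[0,1]^d$ and an $\ell_\infty$ attack of radius $\alpha$, we show that a $K$-dimensional representation in general position has worst-case $\mathcal H\Delta\mathcal H$-divergence $\Omega(\min\{1,\alpha\log K\})$. This holds for every source and every measurable feature extractor, and it is tight for $2\le K\le 2^d$ when the domains coincide. More generally, we find the optimal order for all $d$, $K$, $\alpha$ and every $\ell_p$ attack with $p>2$. It follows that a small divergence forces most target features to lie exactly on a low-dimensional affine subspace. Euclidean attacks behave differently, and we determine their critical radius. Finally, we show that any $N\le 2^d$ robust classifiers fit into one representation on which *every* linear head is robust, at a constant-factor cost plus an optimal additive $O(\alpha\log N)$.

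## 1 Introduction

Many methods for unsupervised domain adaptation (UDA) train a feature extractor to make two domains look alike. Wang et al. (2024) extend this principle to adversarial robustness. Their bound on the adversarial target loss contains a *worst-case domain divergence*, the largest divergence between the source and a perturbed target. Their algorithm, DART, trains the features to reduce a proxy for this term.

The ordinary divergence vanishes for every representation when the domains coincide. The worst-case divergence does not, because it tests all heads that could be placed on the features, including those the learner never uses. This raises a question that does not appear to have been studied: *how small can the worst-case divergence be if the representation is to keep $K$ dimensions?* We obtain four results.

1. **Optimal Trade-off.** For $p>2$ and coinciding uniform domains, the answer is
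$$\Theta_p\Big(\min\big\{1,\ \alpha\,K^{1/d}\min\{d,\log K\}^{1-1/p}\big\}\Big).$$
The constants do not depend on $d$, $K$ or $\alpha$. The lower bound holds for every source and assumes no smoothness of the features.
2. **Dimensional Collapse.** Under an $\ell_\infty$ attack, a small divergence $\varepsilon$ places 99% of the target features on an affine subspace of dimension $e^{O(\varepsilon/\alpha)}$.
3. **A Transition at $p=2$.** Under an $\ell_2$ attack, polynomially many dimensions in $d$ can be kept at constant radius. For every $p>2$ this is impossible.
4. **Robustifying All Heads.** Changing only the magnitudes of $N$ robust binary features makes all of their linear heads robust. For coordinate thresholds, this lowers the divergence from order $\alpha\sqrt N$ to the optimal $\alpha\log N$.

### 1.1 Related Work

**Robust UDA.** Building on Ben-David et al. (2010), upper bounds involving adversarial divergences were proved by Deng et al. (2023), Wang et al. (2024) and Yang et al. (2025). These works do not determine how far a representation can reduce the divergence. Zhao et al. (2019) show that invariance costs accuracy when label marginals differ. Our obstruction involves neither labels nor a shift.

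**Limits of Robustness.** Isoperimetry limits the robustness of a single classifier (Fawzi et al., 2018; Mahloujifar et al., 2019). On the cube it cannot give more than order $\alpha$, which a coordinate threshold attains. Garg et al. (2018) study robust features through a Laplacian spectrum. A spectral argument gives our $\ell_2$ lower bound, but that bound is $O(\alpha\sqrt{\log K})$ for $K\le2^d$ and only $O(\alpha)$ for $K\le d$.

**Nodal Sets.** The closest mathematical results are the width estimates of Gromov and Guth (see Guth, 2009). They imply that a nondegenerate $(K+1)$-dimensional function space on a $d$-dimensional domain contains a function whose zero set has area at least $c_dK^{1/d}$. This is sharp for fixed $d$, but shows no growth in $K$ when $K\le2^d$, the range relevant to learned features. We know of no earlier sharp estimate that is uniform in $d$.

**Techniques.** We use radial isotropic position (Forster, 2002), in a way close to Klartag's (2010) treatment of measures that give little mass to subspaces. Our smoothing lemma is a dual form of the transport-versus-perimeter principle studied by Cavalletti and Farinelli (2021), among others. One construction uses the ball carving of Charikar et al. (1998). The new step is to control the von Neumann entropy of the features by the instability of a random head.

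## 2 Problem Setup and Preliminaries

**UDA setup.** The input space is $\mathcal X=[0,1]^d$. The target marginal $\mu$ is uniform, and the source marginal $\mathcal D_S^X$ is arbitrary. Other targets are discussed in Section 3. A feature extractor is a Borel map $g:\mathcal X\to\mathbb R^k$, for any finite $k$. Its *heads* are
$$\mathcal H_g=\{x\mapsto\operatorname{sign}(\langle w,g(x)\rangle+b)\},\qquad \operatorname{sign}(0)=-1.$$
Since $k$ can be inflated by repeating coordinates, we measure dimension through
$$\tau_K(g)=\inf\{\mu(g\notin F):\ F\text{ an affine subspace with }\dim F<K\}.$$
A map into $\mathbb R^K$ is in *general position* if every hyperplane has mass zero, that is, if $\tau_K(g)=1$.

**Robustness setup.** Let $\mathcal B(x)=\{z\in\mathcal X:\|z-x\|_p\le\alpha\}$ with $\alpha>0$, and let $1/p+1/q=1$. The *instability* of a classifier, and that of a representation, are
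$$\operatorname{Ins}(h)=\mu\{x:h\text{ is not constant on }\mathcal B(x)\},\qquad \operatorname{Ins}(g)=\sup_{h\in\mathcal H_g}\operatorname{Ins}(h).$$
These sets are projections of Borel sets, hence Lebesgue measurable. We write $|\cdot|$ for the Euclidean norm. Constants $c,C>0$ may change between lines and depend at most on $p$.

### 2.1 The Worst-Case Divergence

Recall that $d_{\mathcal H\Delta\mathcal H}(P,Q)=2\sup_{h,h'\in\mathcal H}|P(h\ne h')-Q(h\ne h')|$. Theorem 3.1 of Wang et al. (2024) has the form
$$L_{\rm adv}(h;\mathcal D_T)\le L(h;\mathcal Z_S)+\sup_{\tilde{\mathcal Z}_T}\big[d_{\mathcal H\Delta\mathcal H}(X_S,\tilde X_T)+2\gamma(\mathcal Z_S,\tilde{\mathcal Z}_T)\big]+\text{sampling error},$$
where $\tilde{\mathcal Z}_T$ ranges over perturbed target samples and $\gamma\ge0$ is the ideal joint loss. We study the population form of its divergence term.

**Definition 2.1.** The worst-case divergence of $g$ is
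$$D(g)=\sup_T\ d_{\mathcal H_g\Delta\mathcal H_g}(\mathcal D_S^X,T_\#\mu),$$
where $T$ ranges over measurable maps with $T(x)\in\mathcal B(x)$.

For fixed $g$, Jensen's inequality shows that the empirical term has expectation at least $D(g)$. Enlarging the hypothesis class only increases the divergence, so our lower bounds also cover every class containing $\mathcal H_g$.

**Proposition 2.2.** $\operatorname{Ins}(g)\le D(g)\le d_{\mathcal H_g\Delta\mathcal H_g}(\mathcal D_S^X,\mu)+4\operatorname{Ins}(g)$.

*Proof.* Fix a head $h$. By measurable selection, one attack sends all unstable points into $\{h=1\}$ and another sends them all into $\{h=-1\}$. The two resulting masses of $\{h=1\}$ differ by $\operatorname{Ins}(h)$, so one differs from the source mass by at least half of that. Taking $h'\equiv-1$ gives the first inequality. For the second, an attack changes the mass of $\{h\ne h'\}$ by at most $\operatorname{Ins}(h)+\operatorname{Ins}(h')$. ∎

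## 3 The Price of Worst-Case Invariance

Our main result, proved in Appendix A, is stated in terms of
$$\Lambda(d,K)=K^{1/d}\min\{d,\log K\}^{1/q}.$$

**Theorem 3.1.** Let $2<p\le\infty$ and let $K\ge2$ be an integer.

(a) For every source and every feature extractor $g$,
$$D(g)\ \ge\ \operatorname{Ins}(g)\ \ge\ c\,\underbrace{\tau_K(g)}_{\text{Uncollapsed mass}}\ \underbrace{\min\{1,\alpha\Lambda(d,K)\}}_{\text{Price of }K\text{ dimensions}}.$$

(b) If $\mathcal D_S^X=\mu$, some $g$ has $\tau_K(g)\ge1/2$ and $D(g)\le C\min\{1,\alpha\Lambda(d,K)\}$. For $p=\infty$, it can be taken to be a map into $\mathbb R^K$ in general position.

Part (a) describes the structure of every representation with small divergence.

**Corollary 3.2.** Let $p=\infty$, $D(g)\le\varepsilon$ and $\delta\ge C\varepsilon>0$. Then some affine subspace $F$ of dimension at most $\exp(C\varepsilon/(\alpha\delta))$ has $\mu(g\in F)\ge1-\delta$.

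*Proof.* Take $K=\lfloor\exp(C\varepsilon/(\alpha\delta))\rfloor+1$ with $C=2/c$. Since $\Lambda(d,K)\ge\log K$, part (a) gives $\tau_K(g)\le\delta/2$. ∎

The dimension bound is independent of $d$ and $k$. The features must lie *on* the subspace, since a head can magnify any deviation from it.

The proof of part (a) first changes basis so that the normalized uncollapsed features have second moment at most $1/K$ in every direction. This does not change the heads, and it makes the entropy of the second-moment matrix at least $\tau_K\log K$. That entropy is subadditive over input coordinates. After smoothing, each coordinate's contribution is controlled by how much a random head varies along it.

The last step needs $q<2$, and the theorem indeed fails at $p=2$. Let $R(d,K)$ be the least radius of an origin-centered closed Euclidean ball containing at least $K$ points of $\mathbb Z^d$. The next result is proved in Appendix B.

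**Theorem 3.3.** Let $p=2$ and $K\ge4$.

(a) If $\tau_K(g)\ge1/2$, then $D(g)\ge c\min\{1,\alpha R(d,K)\}$ for every source.

(b) For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. If $\mathcal D_S^X=\mu$ and $\alpha R(d,K)\le c_\delta$, then some $g:\mathcal X\to\mathbb R^K$ in general position has $D(g)\le\delta$.

Thus the critical Euclidean radius is of order $1/R(d,K)$. Since $R(d,K)\le\sqrt r$ for $K\le\binom dr$, this radius stays constant when $K$ is polynomial in $d$.

**Other targets.** Some geometric assumption is needed, because one-hot features on well-separated clusters have zero instability. It suffices that the target dominate $\omega\,G_\#\mathrm{Unif}([0,1]^m)$, where $\omega>0$ and $G$ is $L$-Lipschitz in the $\ell_p$ norms. If $h\circ G$ is unstable at $y$ for radius $\alpha/L$, then $h$ is unstable at $G(y)$ for radius $\alpha$. Hence, for $p>2$,
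$$D(g)\ge c\,\omega\,\tau_K(g\circ G)\min\{1,\alpha\Lambda(m,K)/L\}.$$

## 4 Making Every Head Robust: an optimal construction

Robust features need not have robust linear combinations. Let $p=\infty$ and $\alpha\le1$. Each threshold $\operatorname{sign}(x_i-\frac12)$ has instability at most $2\alpha$. However, the sign of $Y=\sum_{i\le N}(x_i-\frac12)$ is flipped by $x\mapsto(1-\alpha)x$ whenever $0<Y\le\alpha N/2$. This event has probability of order $\min\{1,\alpha\sqrt N\}$.

To avoid this, we give each input an integer *address* $a(x)$ that is constant on boxes, and set
$$g_i(x)=h_i(x)\,(N+1)^{\,i\,a(x)},\qquad i=1,\dots,N.\tag{1}$$
Whatever the weights of a head, a single term dominates it at most addresses. Appendix C proves the following.

**Theorem 4.1.** Let $p=\infty$ and $2\le N\le2^d$. Let $h_1,\dots,h_N:\mathcal X\to\{\pm1\}$ be Borel with $\operatorname{Ins}(h_i)\le\eta$. For a suitable address map, the representation (1) satisfies $\operatorname{sign}g_i=h_i$ and
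$$\operatorname{Ins}(g)\le6\eta+128\,\alpha\lceil\log_2N\rceil.$$

The additive term is optimal, even among representations of larger dimension.

**Corollary 4.2.** Let $p=\infty$, $\mathcal D_S^X=\mu$ and $3\le N\le d$. Among all $g$ whose heads include $\operatorname{sign}(x_i-\frac12)$ for $i\le N$, the infimum of $D(g)$ is $\Theta(\min\{1,\alpha\log N\})$.

*Proof.* The upper bound follows from Theorem 4.1, Proposition 2.2 and $D\le2$. On an affine subspace of dimension $j<N/2$, any $N$ affine thresholds realize at most $\sum_{i\le j}\binom Ni\le2^{N-1}$ sign patterns. Each pattern has mass $2^{-N}$. So $\tau_{\lceil N/2\rceil}(g)\ge1/2$, and Theorem 3.1(a) applies. ∎

## 5 Conclusion

Worst-case invariance limits the dimension of a representation even without a domain shift, and we determined the trade-off on the cube for every $p>2$. The limit applies to the divergence in the generalization bound. A particular trained head may still be robust, and scale-sensitive proxies such as MMD may still be small. Our constants are not optimized. For $p=2$ we obtained the critical radius, but not the exact order of the divergence below it. That question and the range $p<2$ remain open.

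# Supplementary Material

## A Proof of Theorem 3.1

Write $S(\rho)=-\operatorname{tr}\rho\log\rho$. We use three published results.

**(F1) Radial isotropy** (Böröczky et al., 2015; see also Forster, 2002, and Klartag, 2010). Let $\nu$ be a probability measure on the unit sphere of $\mathbb R^n$ with $\nu(V)<\dim V/n$ for every proper nonzero subspace $V$. Then some invertible $A$ satisfies $\int (Az)(Az)^\top|Az|^{-2}d\nu=\mathrm{Id}/n$.

**(F2) Subadditivity** (Chen and Tropp, 2014, applied to $\varphi(t)=t\log t$ and $uu^\top$). If $u$ is a unit-vector-valued function of independent variables $x_1,\dots,x_d$, then
$$S(\mathbb E\,uu^\top)\le\sum_i\mathbb E\,S(\mathbb E_{x_i}uu^\top).$$

**(F3) Bounded interpolants** (Agueh, 2005, Proposition 2.4 in the arXiv version). Let $\chi$ be $C^1$ and strictly convex, with $\chi(0)=0$ and $a|z|^2\le\chi(z)\le b(1+|z|^2)$ for some $a,b>0$. Take two measures on $\mathcal X$ of equal mass with densities at most 1. Let $\pi$ be their optimal coupling for the cost $\chi(x-y)$. Then for each $t\in[0,1]$, the image of $\pi$ under $(1-t)x+ty$ has density at most 1.

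Throughout, $w$ is a standard Gaussian vector. For a unit-vector-valued map $v$, put $h_w=\operatorname{sign}\langle w,v\rangle$.

### A.1 Normalizing the features

**Lemma A.1.** Suppose $\tau_K(g)>0$. There is a Borel map $v':\mathcal X\to\mathbb R^n$ with $|v'|\in\{0,1\}$ such that, for $v=(v',1-|v'|)$,
$$\mu(v'\ne0)\ge\tau_K(g),\qquad \mathbb E\,v'v'^\top\preceq\mathrm{Id}/K,\qquad \mathbb E_w\operatorname{Ins}(h_w)\le2\operatorname{Ins}(g).$$

*Proof.* Let $\hat g=(g,1)$. Among the linear subspaces $E$ maximizing
$$\mu(\hat g\in E)-\frac{\dim E}{K+1},$$
choose one of least dimension. A maximizer exists by upper semicontinuity on each Grassmannian. The zero subspace has value 0, so $\dim E\le K$. The set $\{y:(y,1)\in E\}$ is then empty or affine of dimension less than $K$. Hence $\mu(\hat g\notin E)\ge\tau_K(g)$.

Let $P$ be the projection onto $E^\perp\cong\mathbb R^n$. Let $\nu_0$ be the image under $P\hat g/|P\hat g|$ of $\mu$ restricted to $\{\hat g\notin E\}$. Comparing $E$ with $E\oplus V$ gives $\nu_0(V)\le\dim V/(K+1)$ for every subspace $V\subseteq E^\perp$.

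In particular, $(K/n)\nu_0$ has mass less than 1. Complete it to a probability measure by adding a multiple of the uniform measure on the sphere. The result satisfies (F1). With the resulting $A$, set $v'=AP\hat g/|AP\hat g|$ where $\hat g\notin E$, and $v'=0$ elsewhere. Then $(K/n)\mathbb E v'v'^\top\preceq\mathrm{Id}/n$.

For the last claim, write $w=(w',w_0)$ and consider the heads $h_w^\pm=\operatorname{sign}(\pm\langle w',AP\hat g\rangle)$. Fix $x$. If $v'$ vanishes on $\mathcal B(x)$, then $h_w$ is constant there. Otherwise fix $z\in\mathcal B(x)$ with $v'(z)\ne0$. Almost surely, one of $h_w^\pm$ equals 1 at $z$. If that head is constant on $\mathcal B(x)$, so is $h_w$. Fubini's theorem completes the proof. ∎

### A.2 Smoothing at an arbitrary scale

Let $\mathcal F_\beta$ be the set of functions $\mathcal X\to[-1,1]$ that are $(2/\beta)$-Lipschitz for $\ell_p$.

**Lemma A.2.** For $2\le p\le\infty$, $\beta>0$ and Borel $h:\mathcal X\to\{\pm1\}$,
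$$\operatorname{dist}_{L^1}(h,\mathcal F_\beta)\le(1+2\beta/\alpha)\operatorname{Ins}(h).$$

*Proof.* The function
$$f(x)=h(x)\min\{1,\operatorname{dist}_p(x,\{h\ne h(x)\})/\alpha\}$$
is $(2/\alpha)$-Lipschitz. At stable points it equals $h=\pm1$, so its gradient vanishes at almost all of them. Thus $\|f-h\|_1\le\operatorname{Ins}(h)$ and $\int\|\nabla f\|_q\le2\operatorname{Ins}(h)/\alpha$. It remains to show that $\operatorname{dist}_{L^1}(f,\mathcal F_\beta)\le\beta\int\|\nabla f\|_q$.

Clipping to $[-1,1]$ does not increase the distance to $f$, so we may drop the constraint on the range. By Hahn–Banach and Kantorovich–Rubinstein duality, the distance equals
$$\sup_{|\phi|\le1,\ \int\phi=0}\Big[\int\phi f-\frac2\beta W_1(\phi^+,\phi^-)\Big],$$
where $W_1$ is the transport cost for $\ell_p$.

Fix $\phi$. Mollify $\|\cdot\|_p$ with an even kernel of width $\delta$, subtract its value at 0, and add $\delta|z|^2$. This cost satisfies (F3) and tends to $\|\cdot\|_p$ uniformly on bounded sets as $\delta\to0$. Its optimal coupling $\pi$ of $\phi^+$ and $\phi^-$ therefore has $\int\|x-y\|_p\,d\pi\le W_1+o(1)$.

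The interpolants are absolutely continuous, so the chain rule applies along $\pi$-almost every segment. Separating the cases $\|x-y\|_p>\beta$ and $\|x-y\|_p\le\beta$ gives
$$f(x)-f(y)\le\frac2\beta\|x-y\|_p+\beta\int_0^1\|\nabla f((1-t)x+ty)\|_q\,dt.$$
Integrate against $\pi$, apply (F3), and let $\delta\to0$. We obtain $\int\phi f\le(2/\beta)W_1+\beta\int\|\nabla f\|_q$, as required. ∎

We apply this lemma to the random classifier $h_w$. Put
$$\epsilon=(1+2\beta/\alpha)\,\mathbb E_w\operatorname{Ins}(h_w).\tag{2}$$
Since $\mathcal F_\beta$ is compact, a nearest point $\tilde f_w$ to $h_w$ can be chosen measurably in $w$. Let $f_w$ be $2\tilde f_w$ clipped to $[-1,1]$. Then $|f_w-h_w|\le2|\tilde f_w-h_w|$. Also, $\nabla f_w$ vanishes almost everywhere outside $\{|\tilde f_w|<1/2\}$, a set of measure at most $2\|\tilde f_w-h_w\|_1$. Consequently,
$$\mathbb E_w\|f_w-h_w\|_{L^2}^2\le4\epsilon,\qquad \mathbb E_w\int\|\nabla f_w\|_q^q\le2(4/\beta)^q\epsilon.\tag{3}$$

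### A.3 Entropy and instability

Now assume $p>2$, so that $1\le q<2$. Let $\theta=(q+2)/2\in(q,2)$.

**Lemma A.3.** Let $u$ be a continuous curve of unit vectors on $[0,1]$. Suppose $|u(t)-u(t')|^2\le C|\sigma(t)-\sigma(t')|^\theta$ for some $\sigma:[0,1]\to[0,\ell]$. Then $S(\int_0^1uu^\top)\le C\ell^q$.

*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\int uu^\top$. Split $[0,\ell]$ into $J$ equal intervals, and choose one $t$ from each nonempty preimage. The chosen vectors $u(t)$ span a space of dimension at most $J$, within squared distance $C(\ell/J)^\theta$ of every point of the curve. Hence $\sum_{j>J}\lambda_j\le C(\ell/J)^\theta$.

Since $\theta>1$, summing over $J\ge1$ gives $a:=\sum_j(j-1)\lambda_j\le C\ell^\theta$. The geometric distribution maximizes entropy on the nonnegative integers at a given mean. Using $0<q/\theta<1$, we conclude that
$$S\le\log(1+a)+a\log(1+1/a)\le Ca^{q/\theta}\le C\ell^q.\qquad∎$$

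**Lemma A.4.** Let $v$ be a Borel unit-vector-valued map on $\mathcal X$, and let $\kappa\ge2$. Let $\tau$ be the sum of those eigenvalues of $\mathbb Evv^\top$ that are at most $1/\kappa$. Then
$$\mathbb E_w\operatorname{Ins}(h_w)\ge c\,\tau\min\{1,\alpha(\log\kappa)^{1/q}\}.$$

*Proof.* Take $\beta=(\log\kappa)^{-1/q}$ in (2) and (3). It suffices to prove that $\epsilon\ge c\tau$.

*Step 1: reconstruct features from the smoothed classifiers.* We have $v(x)=\sqrt{\pi/2}\,\mathbb E_w[h_w(x)w]$. Define
$$s(x)=\sqrt{\pi/2}\,\mathbb E_w[f_w(x)w],\qquad u=\frac{(s,1-|s|)}{|(s,1-|s|)|}.$$
Since $|f_w|\le1$, we have $|s|\le1$. On the unit ball, $s\mapsto u$ is 2-Lipschitz, because the numerator is $\sqrt2$-Lipschitz and has norm at least $1/\sqrt2$. This map sends $v$ to $(v,0)$. Bessel's inequality for the orthonormal functions $w_j$, together with (3), yields
$$\mathbb E_x|u-(v,0)|^2\le4\,\mathbb E_x|s-v|^2\le8\pi\epsilon.\tag{4}$$

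*Step 2: bound the entropy from above.* Put $\Delta_w=f_w(x)-f_w(x')$, so that $|\Delta_w|\le2$. For each unit vector $e$, apply Hölder's inequality with exponent $2/\theta>1$ to $\mathbb E_w[\Delta_w\langle w,e\rangle]$. The Gaussian moment that appears depends only on $\theta$, so
$$|u(x)-u(x')|^2\le C\big(\mathbb E_w|\Delta_w|^{2/\theta}\big)^\theta\le C\big(\mathbb E_w|\Delta_w|\big)^\theta.$$
On a line in direction $i$, Lemma A.3 therefore applies with $\sigma(t)=\int_0^t\mathbb E_w|\partial_if_w|\,dx_i$. By Jensen's inequality,
$$S(\mathbb E_{x_i}uu^\top)\le C\int_0^1\mathbb E_w|\partial_if_w|^q\,dx_i.$$
Now (F2) and (3) give
$$S(\mathbb Euu^\top)\le C\,\mathbb E_w\int\|\nabla f_w\|_q^q\le C\epsilon\log\kappa.\tag{5}$$

*Step 3: bound the entropy from below.* Let $\lambda_j$ and $\lambda_j^0$ be the decreasing eigenvalues of the second-moment matrices of $u$ and $(v,0)$. Their square roots are the singular values of the operators $e\mapsto\langle e,u\rangle$ and $e\mapsto\langle e,(v,0)\rangle$ into $L^2(\mu)$. The Hoffman–Wielandt inequality for singular values and (4) give
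$$\sum_j\Big(\sqrt{\lambda_j}-\sqrt{\lambda_j^0}\Big)^2\le8\pi\epsilon.$$
If $\lambda_j\notin[\frac23\lambda_j^0,\frac32\lambda_j^0]$, the $j$th summand is at least $\lambda_j^0/30$. Such indices thus have total $\lambda^0$-mass at most $C\epsilon$. Every other index with $\lambda_j^0\le1/\kappa$ satisfies
$$\lambda_j\log(1/\lambda_j)\ge\tfrac23\lambda_j^0\log(2\kappa/3)\ge\tfrac14\lambda_j^0\log\kappa.$$
Hence $S(\mathbb Euu^\top)\ge\frac14(\tau-C\epsilon)\log\kappa$. Comparison with (5) proves $\epsilon\ge c\tau$. ∎

### A.4 Proof of part (a)

Assume $\tau_K(g)>0$, and take $v$ from Lemma A.1. Let $M=1$ if $K\le4^d$, and $M=\lfloor K^{1/d}/2\rfloor$ otherwise. Put $\kappa=K/M^d$. In the first case $K^{1/d}\le4$. In the second, $M\ge K^{1/d}/3$ and $\kappa\ge2^d$. In both cases,
$$\kappa\ge2,\qquad M(\log\kappa)^{1/q}\ge\Lambda(d,K)/5.$$

Divide $\mathcal X$ into $M^d$ equal cubes $Q$. The matrix $\mathbb E[vv^\top\mid Q]$ is block diagonal. Its first block is at most $\mathrm{Id}/\kappa$ and has trace $\mu(v'\ne0\mid Q)$.

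Rescale $Q$ to the unit cube, which turns the radius into $M\alpha$, and apply Lemma A.4. A point that is unstable within $Q$ is also unstable in $\mathcal X$. Averaging over $Q$ gives
$$2\operatorname{Ins}(g)\ge\mathbb E_w\operatorname{Ins}(h_w)\ge c\,\mu(v'\ne0)\min\{1,\alpha\Lambda(d,K)\}.$$
Lemma A.1 and Proposition 2.2 finish the proof. ∎

### A.5 Proof of part (b)

Here $D(g)\le\min\{2,4\operatorname{Ins}(g)\}$, so it suffices to bound the instability. We use only the first $m=\min\{d,\lceil\log_2K\rceil\}$ coordinates. This choice satisfies $m^{1/q}K^{1/m}\le C\Lambda(d,K)$.

The unit ball of $\ell_p^m$ has volume $(2\Gamma(1+1/p))^m/\Gamma(1+m/p)\le(2e\,m^{-1/p})^m$. So a ball of radius
$$r=\frac{m^{1/p}}{2e\,(2K)^{1/m}}$$
has volume at most $1/(2K)$. Draw independent uniform centers from $[-2r,1+2r]^m$, and assign each point to the first center within distance $r$. Almost surely this partitions the cube into finitely many cells.

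Suppose $\alpha<r$. If the first center within $r+\alpha$ of $x$ lies within $r-\alpha$, then $\mathcal B(x)$ lies in one cell. This has probability $((r-\alpha)/(r+\alpha))^m\ge1-2m\alpha/r$. Thus some partition splits $\mathcal B(x)$ only on a set of mass at most $2m\alpha/r\le C\alpha\Lambda(d,K)$. For $\alpha\ge r$ the same bound is trivial.

Let $g$ be the one-hot encoding of the cell. Then $\operatorname{Ins}(g)\le C\alpha\Lambda(d,K)$. An affine subspace of dimension less than $K$ contains at most $K$ one-hot vectors, so $\tau_K(g)\ge1/2$.

For general position when $p=\infty$, use instead a grid of $M^m$ equal cells, with $M=\lceil K^{1/m}\rceil$. Let $j(x)$ be the integer index of the cell, and put
$$t(x)=j(x)+x_1,\qquad g=(t,t^2,\dots,t^K).$$
The law of $t$ has density at most $M^{1-m}$, and a nonzero polynomial of degree at most $K$ has at most $K$ roots. Hence every hyperplane has mass zero. A head is stable at $x$ unless $x$ is within $\alpha$ of a grid wall or $t(x)$ is within $\alpha$ of one of these roots. Therefore
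$$\operatorname{Ins}(g)\le2\alpha mM+2\alpha KM^{1-m}\le C\alpha\Lambda(d,K).\qquad∎$$

## B Proof of Theorem 3.3

For $K\ge2$ we have $R=R(d,K)\ge1$. The translates of the radius-$R$ ball by $\pm(\lfloor R\rfloor+1)e_1$ are disjoint and lie in the ball of radius $3R$. Thus
$$R(d,2K)\le3R(d,K).\tag{6}$$

**Part (a).** Let $K'=\max\{2,\lceil K/4\rceil\}$ and $R'=R(d,K')$. By (6), $R'\ge R(d,K)/9$. Take $v$ from Lemma A.1, and use $\beta=1/R'$ in (2) and (3).

The functions $\prod_i\cos(\pi\xi_ix_i)$, for $\xi\in\mathbb Z_{\ge0}^d$, form an orthogonal basis of $L^2(\mu)$. Let $\Pi$ project onto those with $|\xi|\ge R'$. Then $\|\Pi f\|_{L^2}\le\|\nabla f\|_{L^2}/(\pi R')$ for Lipschitz $f$. So (3) gives $\mathbb E_w\|\Pi h_w\|_{L^2}^2\le C\epsilon$. Since $\Pi v=\sqrt{\pi/2}\,\mathbb E_w[w\,\Pi h_w]$, Bessel's inequality gives $\|\Pi v'\|_{L^2}^2\le C\epsilon$.

The projection discards at most $K'-1\le K/4$ basis functions. Each normalized basis function $\phi$ has $|\mathbb E\phi v'|^2\le1/K$, because $\mathbb Ev'v'^\top\preceq\mathrm{Id}/K$. Therefore $\|\Pi v'\|_{L^2}^2\ge\frac12-\frac14$, and $\epsilon\ge c$. The claim follows from (2), Lemma A.1 and Proposition 2.2.

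**Part (b).** We use Milman's theorem (Milman and Schechtman, 1986, Chapter 2). For each $\zeta>0$ there is $c_\zeta>0$ such that every 1-Lipschitz function on the unit sphere of $\mathbb R^n$ is within $\zeta$ of its median on the unit sphere of some subspace of dimension $\lfloor c_\zeta n\rfloor$.

Let $E$ be the space of real 1-periodic trigonometric polynomials with frequencies $|\xi|\le R_1$, with the $L^2$ norm. By (6), some $R_1\le C_\delta R(d,K)$ makes $n=\dim E$ at least $\max\{3,(K+1)/c_{\delta^2}\}$. Define
$$\Phi(f)=\int\min\{1,(2-|f|/\delta)_+\}\,d\mu.$$
This functional is $(1/\delta)$-Lipschitz on $E$.

Evaluation at any point has norm $\sqrt n$ on $E$. So for a uniformly random unit $f$, the value $f(x)$ is $\sqrt n$ times a spherical coordinate and has density at most 1. Thus $\Phi$ has mean at most $4\delta$ and median at most $8\delta$. Milman's theorem, applied to $\delta\Phi$ with $\zeta=\delta^2$, gives a $(K+1)$-dimensional subspace $V$ in which every unit $f$ satisfies $\mu(|f|\le\delta)\le9\delta$.

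For a unit $f\in E$, Parseval's identity gives $\int\|\nabla^jf\|_{\rm HS}^2\le(2\pi R_1)^{2j}$. Summing the Taylor series,
$$\Big\|\sup_{z\in\mathcal B(x)}|f(z)-f(x)|\Big\|_{L^2}\le e^{2\pi\alpha R_1}-1\le\delta^2,$$
provided $\alpha R(d,K)$ is small enough in terms of $\delta$. By Chebyshev's inequality, every nonzero $f\in V$ has a constant strict sign on $\mathcal B(x)$ for all $x$ outside a set of mass $10\delta$.

Choose a basis $f_0,\dots,f_K$ of $V$. Let $g=(f_1/f_0,\dots,f_K/f_0)$, with $g=0$ where $f_0=0$. Nonzero trigonometric polynomials vanish only on null sets, so $g$ is in general position. Where $f_0\ne0$, each head has the form $\operatorname{sign}(f/f_0)$ with $f\in V$. Hence $\operatorname{Ins}(g)\le20\delta$ and $D(g)\le80\delta$. Rescaling $\delta$ completes the proof. ∎

## C Proof of Theorem 4.1

Let $U_i$ be the unstable set of $h_i$. The measure $\nu=\sum_i\mu(\,\cdot\cap U_i)$ is absolutely continuous and has mass at most $N\eta$.

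**The boxes.** Put $m=\lceil\log_2N\rceil\le d$. Cut the cube along coordinate 1 into 65 slabs of equal $\nu$-mass. Cut each slab in the same way along coordinate 2, and continue through coordinate $m$. This gives $J=65^m>N^6$ boxes, each of $\nu$-mass at most $N\eta/J$.

Before stage $j$, every box spans the full range of coordinate $j$. The points within $\alpha$ of a stage-$j$ cut of their own box therefore have total $\mu$-mass at most $128\alpha$. So $\mathcal B(x)$ lies in a single final box for all $x$ outside a set of mass $128\alpha m$.

**The addresses.** Give each box an independent uniform address in $\{1,\dots,L\}$, where $L=N^2$. For each $i$ and $t$, the variable $\mu(U_i\cap\{a=t\})$ has mean at most $\eta/L$ and variance at most $N\eta^2/(JL)$. By Chebyshev's inequality, it exceeds $2\eta/L$ with probability at most $NL/J$. (If $\eta=0$, it is zero.) Since $N^2L^2<J$, some assignment satisfies
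$$\mu(U_i\cap\{a=t\})\le2\eta/L\qquad\text{for all }i,t.\tag{7}$$

**The heads.** Put $h_0\equiv1$ and $U_0=\emptyset$. At address $t$, a head with coefficients $(b_0,\dots,b_N)\ne0$ equals
$$\operatorname{sign}\sum_{j=0}^Nb_j(N+1)^{jt}h_j.$$
For each integer $t$, let $i(t)$ be the largest index maximizing $|b_j|(N+1)^{jt}$. This index is nondecreasing in $t$, so it changes at most $N$ times. Hence all but at most $2N$ addresses satisfy $i(t-1)=i(t+1)$.

At such an address, comparison with $t-1$ and $t+1$ shows that each of the other $N$ terms is at most $1/(N+1)$ times the leading term in absolute value. The head then equals $\pm h_{i(t)}$. By (7), the unstable points whose perturbation set stays in a box with such an address have mass at most $2\eta$.

At each remaining address, instability inside a box requires membership in some $U_i$. These addresses contribute at most $2N\cdot N\cdot2\eta/L=4\eta$. Adding the points near the cuts gives $\operatorname{Ins}(g)\le6\eta+128\alpha m$. ∎
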